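# On the Suboptimality of GP-UCB: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang showed that the Gaussian process upper confidence bound algorithm (GP-UCB) with a Matérn kernel misses the minimax regret rate when the product of its exploration coefficient and regularization parameter grows polynomially. We give a short, self-contained proof of their theorem. The hard objective is a small multiple of the kernel itself, and the selection rule is used at only one round. At that round the posterior variance must be small everywhere, which forces a fixed fraction of the samples into a fixed suboptimal region. The same argument removes a restriction on the growth exponents and gives a stronger bound, which is sharp up to constants on the confidence event.

## 1. Introduction

When evaluations of an unknown function are noisy and costly, an optimization method must divide its budget between uncertain regions and promising ones. GP-UCB (Srinivas et al. 2010) does so by maximizing a kernel estimate plus an uncertainty bonus. Its behavior depends on an exploration coefficient $\beta_t$ and a regularization parameter $\rho_t$.

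Wang and Zhang (2023) call $L_t=\rho_t\beta_t$ the *effective optimism level*. For a Matérn kernel of smoothness $\nu$ in dimension $d$, they proved, under growth and confidence assumptions, that the worst-case regret over $T$ rounds is at least of order
$$
T^{\frac{\nu+d}{2\nu+d}}L_T^{\frac{\nu}{2\nu+d}}.
$$
Theirs is the only proof we know. It takes a narrow bump as the objective and limits the number of samples near its peak. This requires a log-determinant bound on shrinking balls, obtained from a frequency split, a Taylor expansion of growing degree, and Fiedler's determinant inequality. It also requires a case analysis of competing bumps and control of a correction term.

We instead take a wide objective of small height and count the samples in a fixed region far from its peak. No local determinant bound, case analysis, or correction term is then needed. The proof consists of three short lemmas and a count. Beyond elementary linear algebra and Fourier analysis, it uses only the textbook Fourier description of the Matérn kernel and its function space.

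Sections 2 and 3 give the setting, the earlier work, and the results. Section 4 presents the hard instance and two estimates valid for arbitrary sample points. Section 5 applies them to GP-UCB, and Section 6 closes the paper.

## 2. Problem Formulation

Let $\mathcal D=[0,1]^d$. In round $t$, the learner chooses $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\varepsilon_t$. With $x^\star$ a maximizer of $f$, the cumulative regret is
$$
\mathcal R(T;f)=\sum_{t=1}^T\bigl[f(x^\star)-f(x_t)\bigr].
$$

### 2.1. GP-UCB

Given a kernel $k$, write $K_n=(k(x_s,x_{s'}))_{s,s'\le n}$, $k_n(x)=(k(x,x_s))_{s\le n}$, and $Y_n=(y_s)_{s\le n}$. For $\lambda>0$, set
$$
\mu_n(x;\lambda)=k_n(x)^\top(K_n+\lambda I)^{-1}Y_n,\qquad
\sigma_n^2(x;\lambda)=k(x,x)-k_n(x)^\top(K_n+\lambda I)^{-1}k_n(x),
$$
with $\mu_0=0$ and $\sigma_0^2(x;\lambda)=k(x,x)$. The variance $\sigma_n^2(x;\lambda)$ is nondecreasing in $\lambda$ and at most $k(x,x)$. GP-UCB takes $x_t$ to be any maximizer over $\mathcal D$ of
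$$
U_t(x)=\mu_{t-1}(x;\rho_t)+\beta_t^{1/2}\sigma_{t-1}(x;\rho_t).
$$

### 2.2. Regret Analysis in the Frequentist Setting

Throughout, $k(x,x')=\Psi(x-x')$ is a Matérn kernel with smoothness $\nu>0$ and fixed length scale. The objective satisfies $\|f\|\le B$, where $B>0$ is fixed and $\|\cdot\|$ is the norm of the reproducing kernel Hilbert space $\mathcal N_\Psi(\mathcal D)$. We write $|\cdot|$ for the Euclidean norm, $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$, and
$$
\alpha=2\nu+d.
$$
The positive constants $c$ and $C$ may change from line to line, but never depend on $T$ or on the sample points.

We use two standard facts. First, $\Psi$ is continuous, positive, and even, with $\Psi(0)=1$ and
$$
\Psi(x)=\int_{\mathbb R^d}e^{i\omega\cdot x}q(\omega)\,d\omega,\qquad q(\omega)\asymp(1+|\omega|)^{-\alpha}
\tag{1}
$$
(Rasmussen and Williams 2006, Section 4.2). Second, every real $g\in C_c^\infty(\mathbb R^d)$ restricts to an element of $\mathcal N_\Psi(\mathcal D)$ with
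$$
\|g\|^2\le C\int_{\mathbb R^d}|\hat g(\omega)|^2(1+|\omega|)^{\alpha}\,d\omega
\tag{2}
$$
(Wendland 2004, Theorems 10.12 and 10.47).

Under Gaussian noise, every algorithm has worst-case regret $\Omega(T^{(\nu+d)/\alpha})$ on this class (Scarlett et al. 2017); Ma and Scarlett (2026) give lower bounds for general kernels. These bounds do not involve the tuning of GP-UCB. The upper bounds for GP-UCB in Srinivas et al. (2010), Chowdhury and Gopalan (2017), and Whitehouse et al. (2023) are polynomially larger. They rest on controlling a sum of posterior variances by a log-determinant, and we use the same step to prove a lower bound.

## 3. Main Result

We begin with the hypotheses of Wang and Zhang (2023).

**Assumption 1.** Both tuning sequences are positive and nondecreasing, and $\beta_t\ge1$. For $3\le t\le T$,
$$
\beta_t\asymp t^{\theta_1}(\log t)^{\theta_3},\qquad \rho_t\asymp t^{\theta_2}(\log t)^{\theta_4}.
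$$
The implied constants and the exponents $\theta_j\ge0$ do not depend on $T$, and $\frac{4\nu+d}{2\nu}\theta_1+\theta_2<1$.

**Assumption 2 (Uniform Confidence Bound).** For some $p_0,\eta\in(0,1)$ not depending on $T$, the event
$$
\mathcal E_T=\Bigl\{|\mu_{t-1}(x;\rho_t)-f(x)|\le\eta\beta_t^{1/2}\sigma_{t-1}(x;\rho_t)\ \text{ for all }x\in\mathcal D,\ t\le T\Bigr\}
$$
has probability at least $p_0$ whenever $\|f\|\le B$.

**Theorem 1 (Wang and Zhang).** *Under Assumptions 1 and 2, for every sufficiently large $T$ there is an $f\in\mathcal N_\Psi(\mathcal D)$ with $\|f\|\le B$ on which GP-UCB satisfies*
$$
\mathbb E[\mathcal R(T;f)]\ge c\,T^{\frac{\nu+d}{2\nu+d}}L_T^{\frac{\nu}{2\nu+d}}.
$$

Assumption 1 implies that $\rho_T/T\to0$ and that, for some $\kappa>0$ and all large $T$,
$$
\rho_T\ge\kappa,\qquad \rho_t\ge\kappa\rho_T,\qquad \beta_t\ge\kappa\beta_T\qquad(T/2<t\le T).
\tag{3}
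$$
These weaker conditions suffice for the following pathwise statement, from which Theorem 1 will follow directly.

**Theorem 2.** *Fix $\eta\in(0,1)$. Suppose that the tuning sequences are positive and nondecreasing, satisfy (3), and have $\rho_T/T\to0$. Set*
$$
h=(\rho_T/T)^{1/\alpha},\qquad \Delta=\min\{B,\ \beta_T^{1/2}h^\nu\},\qquad f(x)=\Delta\Psi(x).
$$
*Then $\|f\|\le B$, and for every sufficiently large $T$, GP-UCB satisfies $\mathcal R(T;f)\ge cT\Delta$ on $\mathcal E_T$.*

*Proof Sketch.* For any sequence of $T$ points, some point in the second half has posterior standard deviation $O(h^\nu)$ when it is sampled. GP-UCB preferred this point to all others, and $f$ varies by at most $\Delta$. Hence the standard deviation at that round is $O(h^\nu)$ everywhere. This requires order $Th^d$ samples in every cube of side $Ch$. A fixed region away from the maximizer therefore contains order $T$ samples, each with regret of order $\Delta$. ∎

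Two common tunings illustrate the bound. In both, we take deterministic schedules satisfying Assumption 2 and ignore logarithmic factors.

**Example 1.** Let $\rho_t$ be constant and $\beta_t\asymp t^{d/\alpha}$, the scaling associated with Chowdhury and Gopalan (2017). Then $T\Delta\asymp\min\{T,\,T^{(\nu+3d/2)/\alpha}\}$. In particular, the worst-case regret is linear when $\nu\le d/2$.

**Example 2.** Let $\rho_t\asymp t^{d/(2\nu+2d)}$ and $\beta_t\asymp1$, the scaling of Whitehouse et al. (2023). Then $T\Delta\asymp T^{(\nu+2d)/(2\nu+2d)}$, which is the order of their upper bound.

## 4. Construction of the Hard Instance

### 4.1. A Multiple of the Kernel

The function $f=\Delta k(\cdot,0)$ has norm $\Delta\le B$ and satisfies $0\le f\le\Delta=f(0)$. By (1), $1-\Psi(x)=\int(1-\cos(\omega\cdot x))q(\omega)\,d\omega>0$ for $x\ne0$. Put
$$
Q=[1/2,1]^d,\qquad \chi=1-\max_Q\Psi>0.
$$
Each sample in $Q$ incurs regret at least $\chi\Delta$, and neither $Q$ nor $\chi$ depends on $T$. It therefore suffices to show that $Q$ receives at least $cT$ samples.

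### 4.2. Posterior Variance and Sample Counts

The first lemma says that a small variance requires many nearby samples. As in Wang and Zhang (2023), we test the variance against a bump function. Only the Cauchy–Schwarz half of their variational formula is needed, and we prove it directly.

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathcal D$ and $\lambda>0$. Let $A\subset\mathcal D$ be an open axis-parallel cube with center $z$ and side $r$, and let $N_n(A)=\#\{s\le n:x_s\in A\}$. Then*
$$
1\le\sigma_n^2(z;\lambda)\bigl(C_0r^{-2\nu}+N_n(A)/\lambda\bigr),
$$
*where $C_0$ depends only on the kernel.*

*Proof.* Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\psi\le1=\psi(0)$, and let $g(x)=\psi((x-z)/r)$. Then $\sum_sg(x_s)^2\le N_n(A)$. Since $r\le1$, (2) gives
$$
\|g\|^2\le Cr^d\int|\hat\psi(\xi)|^2(1+|\xi|/r)^\alpha\,d\xi\le C_0r^{-2\nu}.
$$
Put $a=(K_n+\lambda I)^{-1}k_n(z)$ and $w=k(z,\cdot)-\sum_sa_sk(x_s,\cdot)$. Expanding the square shows that $\|w\|^2+\lambda|a|^2=\sigma_n^2(z;\lambda)$. By the reproducing property and Cauchy–Schwarz,
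$$
1=g(z)=\langle g,w\rangle+\sum_sa_sg(x_s)
\le\sigma_n(z;\lambda)\Bigl(\|g\|^2+\lambda^{-1}\sum_sg(x_s)^2\Bigr)^{1/2}.
$$
Squaring proves the claim. ∎

### 4.3. A Global Log-Determinant Bound

The next estimate is due to Janz et al. (2026, Corollary 7), who derive it from sampling inequalities and bounds on the effective dimension. We give a direct proof. It combines smooth periodization, as in Bachmayr et al. (2018), with the idea of bounding the determinant through a series expansion of the kernel (Seeger et al. 2008, Vakili et al. 2021).

**Lemma 2.** *For all $x_1,\dots,x_n\in\mathcal D$ and $\lambda>0$,*
$$
\log\det(I+K_n/\lambda)\le C(n/\lambda)^{d/\alpha},
$$
*where $C$ depends only on the kernel.*

*Proof.* Fix a real, even $\phi\in C_c^\infty((-\pi,\pi)^d)$ equal to $1$ on $[-1,1]^d$. The Fourier coefficients of $\phi\Psi$ on $[-\pi,\pi]^d$ are real, and by (1) they equal
$$
b_j=(2\pi)^{-d}\int q(\omega)\hat\phi(j-\omega)\,d\omega,\qquad j\in\mathbb Z^d.
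$$
Since $1+|j|\le(1+|\omega|)(1+|j-\omega|)$, we have
$$
(1+|j|)^\alpha|b_j|\le C\int(1+|\xi|)^\alpha|\hat\phi(\xi)|\,d\xi<\infty.
\tag{4}
$$
As $\alpha>d$, the Fourier series converges absolutely, and its sum on $[-1,1]^d$ is $\Psi$. With $v_j=(e^{ij\cdot x_s})_{s\le n}$, it follows that
$$
K_n=\sum_jb_jv_jv_j^*\preceq\sum_j|b_j|v_jv_j^*,\qquad |v_j|^2=n.
$$

Adding $vv^*$ to a Hermitian matrix $M\succeq I$ multiplies its determinant by $1+v^*M^{-1}v\le1+|v|^2$. Adding the terms $|b_j|v_jv_j^*/\lambda$ to $I$ one at a time therefore gives
$$
\log\det(I+K_n/\lambda)\le\sum_j\log\Bigl(1+\frac{n|b_j|}{\lambda}\Bigr)
\le\int_{\mathbb R^d}\log\Bigl(1+\frac{Cn}{\lambda|\omega|^\alpha}\Bigr)d\omega.
$$
The second inequality holds because (4) implies $|b_j|\le C|\omega|^{-\alpha}$ for $\omega\in j+(0,1)^d$. By scaling, the integral equals $(Cn/\lambda)^{d/\alpha}\int\log(1+|\xi|^{-\alpha})\,d\xi$, which is finite since $\alpha>d$. ∎

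## 5. Regret Analysis

We now work in the setting of Theorem 2 with $T$ large. Note that $\rho_T=Th^{2\nu+d}$ and $h\to0$.

### 5.1. One Round with Uniformly Small Variance

The proof below uses the variance sum of Srinivas et al. (2010) and the comparison of acquisition values that also appears in Wang and Zhang (2023).

**Lemma 3.** *There is a constant $C_1$ such that, on $\mathcal E_T$, some round $\tau\in(T/2,T]$ satisfies*
$$
\sigma_{\tau-1}^2(x;\rho_\tau)\le C_1h^{2\nu}\qquad\text{for all }x\in\mathcal D.
$$

*Proof.* Let $u_t=\sigma_{t-1}^2(x_t;\rho_T)/\rho_T$. Successive Schur complements give $\prod_{t\le T}(1+u_t)=\det(I+K_T/\rho_T)$. Since $0\le u_t\le1/\kappa$, we have $u_t\le C\log(1+u_t)$. Using $\rho_t\le\rho_T$ and Lemma 2,
$$
\sum_{t=1}^T\sigma_{t-1}^2(x_t;\rho_t)\le\rho_T\sum_{t=1}^Tu_t\le C\rho_Th^{-d}=CTh^{2\nu}.
\tag{5}
$$
Hence $\sigma_{\tau-1}(x_\tau;\rho_\tau)\le Ch^\nu$ for some $\tau\in(T/2,T]$.

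On $\mathcal E_T$, the inequality $U_t(x)\le U_t(x_t)$ implies
$$
f(x)+(1-\eta)\beta_t^{1/2}\sigma_{t-1}(x;\rho_t)\le f(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t;\rho_t).
\tag{6}
$$
Take $t=\tau$. Since $f(x_\tau)-f(x)\le\Delta\le\beta_T^{1/2}h^\nu$ and $\beta_\tau\ge\kappa\beta_T$, we obtain
$$
(1-\eta)\sigma_{\tau-1}(x;\rho_\tau)\le\kappa^{-1/2}h^\nu+2Ch^\nu
$$
for every $x\in\mathcal D$. ∎

### 5.2. Counting Samples and Proofs of the Theorems

The remaining step has a counterpart in noiseless kernel interpolation, where greedy variance-based rules are known to spread their points evenly over the domain (Santin and Haasdonk 2017, Wenzel et al. 2021).

*Proof of Theorem 2.* Work on $\mathcal E_T$, take $\tau$ from Lemma 3, and set $r=(2C_0C_1)^{1/(2\nu)}h$. For every open axis-parallel cube $A\subset\mathcal D$ of side $r$, Lemmas 1 and 3 give
$$
1\le\frac12+\frac{C_1h^{2\nu}N_{\tau-1}(A)}{\rho_\tau},
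\qquad\text{so}\qquad
N_{\tau-1}(A)\ge\frac{\kappa\rho_T}{2C_1h^{2\nu}}=\frac{\kappa}{2C_1}Th^d.
$$
For large $T$ we have $r\le1/2$, so $Q$ contains $\lfloor1/(2r)\rfloor^d\ge ch^{-d}$ disjoint cubes of this kind. Thus $Q$ contains at least $cT$ samples. By Section 4.1, each incurs regret at least $\chi\Delta$. ∎

*Proof of Theorem 1.* Assumption 1 implies the hypotheses of Theorem 2. It also gives $\theta_1+\theta_2<1$, so $L_T\le T$ for large $T$. Since $\beta_T\ge1$ and $\nu/\alpha<1/2$, we have $\beta_T^{1/2}h^\nu\ge(L_T/T)^{\nu/\alpha}$. Therefore
$$
\Delta\ge\min\{B,1\}\,(L_T/T)^{\nu/\alpha}.
$$
Regret is nonnegative, so Theorem 2 and Assumption 2 yield
$$
\mathbb E[\mathcal R(T;f)]\ge cp_0T\Delta\ge c\,T^{\frac{\nu+d}{2\nu+d}}L_T^{\frac{\nu}{2\nu+d}}.\qquad∎
$$

**Remark 1 (Sharpness).** Let $f$ be any function with $\|f\|\le B$. On $\mathcal E_T$, taking $x=x^\star$ in (6), summing over $t$, and applying Cauchy–Schwarz with (5) gives the usual upper bound $\mathcal R(T;f)\le CT\beta_T^{1/2}h^\nu$. Also $\mathcal R(T;f)\le2BT$. Hence $\mathcal R(T;f)\le CT\Delta$ on $\mathcal E_T$, matching Theorem 2.

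**Remark 2 (Other Instances).** Assumption 2 is used only for the hard objective. The regret argument needs only that $0\le f\le\Delta=\max f$, that $\Delta\le C\beta_T^{1/2}h^\nu$, and that $f\le(1-\chi)\Delta$ on a cube of fixed side, with $\chi>0$ fixed. The bump of Wang and Zhang (2023) has height of order $(L_T/T)^{\nu/\alpha}$ and, for large $T$, vanishes on $[0,1/3]^d$ or on $[2/3,1]^d$. The proof thus recovers Theorem 1 on their instance as well.

## 6. Conclusion

The suboptimality of GP-UCB under polynomial effective optimism has a simple cause. When the objective varies by no more than the exploration bonus, the algorithm spends a positive fraction of its budget in every fixed cube. One comparison of acquisition values, together with two elementary kernel estimates, establishes this. It recovers the theorem of Wang and Zhang and shows that the standard upper-bound analysis is tight on the confidence event.

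## References

Bachmayr M, Cohen A, Migliorati G (2018) Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.* 24. arXiv:1603.05559.

Chowdhury SR, Gopalan A (2017) On kernelized multi-armed bandits. *Proc. 34th Internat. Conf. Machine Learning*.

Janz D, Akhavan A, Tsybakov AB (2026) Maximum effective dimension and information gain. arXiv:2608.24450.

Ma C, Scarlett J (2026) A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Rasmussen CE, Williams CKI (2006) *Gaussian Processes for Machine Learning* (MIT Press).

Santin G, Haasdonk B (2017) Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. *Dolomites Res. Notes Approx.* 10. arXiv:1612.02672.

Scarlett J, Bogunovic I, Cevher V (2017) Lower bounds on regret for noisy Gaussian process bandit optimization. *Proc. Conf. Learning Theory*, PMLR 65:1723–1742.

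Seeger MW, Kakade SM, Foster DP (2008) Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory* 54(5).

Srinivas N, Krause A, Kakade SM, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proc. 27th Internat. Conf. Machine Learning*.

Vakili S, Khezeli K, Picheny V (2021) On information gain and regret bounds in Gaussian process bandits. *Proc. 24th Internat. Conf. Artificial Intelligence and Statistics*, PMLR 130:82–90.

Wang W, Zhang X (2023) On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, current version (first posted December 2023).

Wendland H (2004) *Scattered Data Approximation* (Cambridge University Press).

Wenzel T, Santin G, Haasdonk B (2021) A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution. *J. Approx. Theory* 262. arXiv:1911.04352.

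Whitehouse J, Wu ZS, Ramdas A (2023) On the sublinear regret of GP-UCB. *Adv. Neural Inform. Processing Systems* 36.
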